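# Admissibility and shrinkage in the signal-to-noise directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial least squares regression (PLSR) and ridge regression (RR) shrink in the directions of the signal-to-noise ratio (SNR) algorithm, while principal component regression (PCR) need not. We ask whether a good estimator has to shrink in these directions. In the normal linear model, we show that the posterior mean under a rotation-invariant unimodal prior is always a convex combination of PLS estimators. We then consider a rotation-invariant random design with $p$ columns, under squared error loss. All admissible equivariant estimators are such combinations, and so shrink in the SNR directions, if and only if the design has rank at most $p-2$ almost surely. For a standard normal design with $n$ rows, this means $p\ge n+2$. Under the same assumptions, PCR is improved at any rank by replacing its negative SNR factors by 0. At rank at most $p-2$, PLSR is improved by truncating its factors at 1 in the principal directions.

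*Key words:* Biased regression, shrinkage factors, signal-to-noise ratio, partial least squares, complete class, spherically symmetric prior.

*MSC:* 62J07, 62C07, 62C15.

## 1 Introduction

Biased estimators are often compared through their shrinkage factors, the ratios of their coordinates to those of the ordinary least squares (OLS) estimator. In the principal directions, PLSR has factors greater than 1 (Frank and Friedman, 1993; Butler and Denham, 2000). Frank and Friedman suggested truncating them, and Krämer (2007) found empirically that bounding them tends to lower the mean squared error (MSE). Druilhet and Mom (2008) turned to the SNR directions. There the factors of PLSR and RR lie in $[0,1]$, and it is PCR that behaves erratically. They also proved that only multiples of the OLS estimator shrink in every direction, and concluded that a peculiar factor need not signal a poor estimator. This leaves open whether the SNR factors have any bearing on risk.

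Earlier results mostly concern particular families of estimators. Leamer and Chamberlain (1976) wrote RR as an average of PCR estimators, and Gerth and Soodhalter (2025) studied its factors in the Lanczos basis, which consists of the SNR directions. Hucker et al. (2025) and Kim et al. (2026) compared the risks of PLSR or PCR with those of other spectral estimators, up to multiplicative factors. Dicker (2016) used the uniform prior on a sphere to show that RR is asymptotically minimax for standard normal designs.

In this paper, we obtain an exact finite-sample constraint on all admissible equivariant estimators, linear or not. We assume normal errors and a design whose law is invariant under rotations of the variables. Its singular values are arbitrary, so it may be highly collinear. If its rank is at most $p-2$, every estimator admissible for the MSE and equivariant under rotations is an average of PLS estimators. If the rank is larger, some such estimator expands in the first SNR direction. Section 2 derives the underlying structure of Bayes estimators, for an arbitrary design. Section 3 proves the admissibility result and gives explicit improvements of PCR and PLSR.

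## 2 Shrinkage structure of Bayes estimators

We work in the model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X$ is a non-zero $(n,p)$ matrix. Put $S=X'X$, $s=X'y$ and $d=p-\operatorname{rank}(X)$. The OLS estimator is $\widehat\beta^{\rm OLS}=S^+s$, where $S^+$ is the Moore-Penrose inverse. We discard the null event $s=0$. Projecting $s$ onto the eigenspaces of $S$ gives
$$s=\sum_{i=1}^{q^*}s_iv_i,\qquad s_i>0,$$
where the $v_i$ are unit eigenvectors with eigenvalues $\lambda_1>\dots>\lambda_{q^*}>0$. The Krylov subspace $K_q=\operatorname{span}(s,Ss,\dots,S^{q-1}s)$ has dimension $q$ for $q\le q^*$, and $K=K_{q^*}$ is spanned by the $v_i$.

### 2.1 Averages of PLS estimators

The PLS estimator $\widehat\beta^{\rm PLS}_u$ minimises $\|y-Xb\|^2$ over $K_u$ (Helland, 1988). Thus $\widehat\beta^{\rm PLS}_0=0$ and $\widehat\beta^{\rm PLS}_{q^*}=\widehat\beta^{\rm OLS}$. The SNR directions (Druilhet and Mom, 2006) are
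$$w_q=s-S\widehat\beta^{\rm PLS}_{q-1},\qquad q=1,\dots,q^*,\tag{2}$$
and we put $w_{q^*+1}=0$. By the normal equations, $w_q\in K_q\cap K_{q-1}^\perp$. Also $w_q\ne0$ for $q\le q^*$, since a non-zero polynomial of degree less than $q^*$ cannot vanish at all the $\lambda_i$. Hence the vectors $e_q=w_q/\|w_q\|$ form an orthonormal basis of $K$. The SNR factors and the principal factors of a vector $b$ are
$$\alpha_q(b)=\frac{w_q'b}{w_q'\widehat\beta^{\rm OLS}},\qquad f_i(b)=\frac{v_i'b}{v_i'\widehat\beta^{\rm OLS}},\qquad 1\le q,i\le q^*.$$

Part (a) of the next lemma is due to Druilhet and Mom (2008). Part (b) is known in the theory of the Lanczos method (Druskin, 2008; Frommer, 2009). We prove both, as the signs are essential below.

**Lemma 1** *(a) We have $w_q'\widehat\beta^{\rm OLS}>0$. The factor $\alpha_q(\widehat\beta_u^{\rm PLS})$ lies in $[0,1]$, is non-increasing in $q$, and vanishes exactly when $q>u$.*

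*(b) For $t>0$, the restriction of $e^{-tS}$ to $K$ has positive entries in the basis $(e_q)$. In particular, $w_q'e^{-tS}s>0$.*

PROOF. Let $\Delta_j=\widehat\beta^{\rm PLS}_j-\widehat\beta^{\rm PLS}_{j-1}\in K_j$ and $c_j=\Delta_j'S\Delta_j$. The vector $S\Delta_j=w_j-w_{j+1}$ is non-zero and orthogonal to $K_{j-1}$. So $c_j>0$ and the $\Delta_j$ are $S$-orthogonal. As $w_q=S(\Delta_q+\dots+\Delta_{q^*})$, the product $w_q'\Delta_j$ equals $c_j$ if $q\le j$, and 0 otherwise. With $C_q=\sum_{j\ge q}c_j$, this gives
$$w_q'\widehat\beta^{\rm OLS}=C_q,\qquad \alpha_q(\widehat\beta^{\rm PLS}_u)=\left(1-C_{u+1}/C_q\right)_+,$$
which proves (a).

Since $SK_q\subset K_{q+1}$, the matrix of $S$ on $K$ is tridiagonal. From $\Delta_q=c_q\sum_{j\le q}w_j/\|w_j\|^2$ we get, for $q<q^*$,
$$-\|w_{q+1}\|^2=w_{q+1}'S\Delta_q=c_q\,w_{q+1}'Sw_q/\|w_q\|^2 .$$
The entries next to the diagonal are therefore negative. So the matrix of $\lambda_1I-S$ on $K$ is non-negative and irreducible, and $e^{-tS}=e^{-t\lambda_1}e^{t(\lambda_1I-S)}$ has positive entries. Finally, $s=\|s\|e_1$. ∎

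We call *PLS average* any element of the simplex
$$\mathcal P=\operatorname{conv}\big(\widehat\beta^{\rm PLS}_0,\dots,\widehat\beta^{\rm PLS}_{q^*}\big).$$
The weights may depend on the data. By Lemma 1(a), a PLS average satisfies
$$1\ge\alpha_1(b)\ge\dots\ge\alpha_{q^*}(b)\ge0.\tag{3}$$
We shall also need the gradient flow of the least squares criterion,
$$\widehat\beta^{\rm GF}_t=\int_0^te^{-xS}s\,dx,\qquad f_i(\widehat\beta^{\rm GF}_t)=1-e^{-t\lambda_i}.\tag{4}$$

**Lemma 2** *Each $b\in K$ can be written uniquely as $\sum_{u=0}^{q^*}\pi_u\widehat\beta^{\rm PLS}_u$ with $\sum_u\pi_u=1$. The weights are*
$$\pi_u=\frac{w_{u+1}'(s-Sb)}{\|w_{u+1}\|^2}\quad(u<q^*),\qquad \pi_{q^*}=\alpha_{q^*}(b).\tag{5}$$
*Moreover, $\widehat\beta^{\rm GF}_t\in\mathcal P$ for all $t\ge0$.*

PROOF. The $\Delta_j$ form a basis of $K$, which gives existence and uniqueness. By Eq. (2), $s-Sb=\sum_{u<q^*}\pi_uw_{u+1}$, and orthogonality gives the first formula. The second follows from Lemma 1(a). Since $s-S\widehat\beta^{\rm GF}_t=e^{-tS}s$, Lemma 1(b) and Eq. (4) show that the weights of $\widehat\beta^{\rm GF}_t$ are non-negative. ∎

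### 2.2 Posterior means under isotropic priors

A law on $\mathbb R^p$ is *isotropic* if it is invariant under orthogonal transformations. It is then a mixture of the uniform laws $\mu_r$ on the spheres $\|b\|=r$, $r\ge0$. It is *unimodal* if it is a mixture of uniform laws on balls centred at 0, a point mass at 0 being allowed. This covers all densities that are non-increasing functions of $\|b\|$.

Fix $\sigma$ and the data. Let $m_r$ and $\overline m_r$ be the posterior means under the uniform priors on the sphere and on the ball of radius $r$. The likelihood is proportional to
$$L(b)=\exp\{(s'b-b'Sb/2)/\sigma^2\}.$$
For $a=r^2/(2\sigma^2)$, define
$$F(a)=\int_{\|b\|\le r}L(b)\,db,\qquad M(a)=\int_{\|b\|\le r}b\,L(b)\,db .$$
Writing $\dot F$ and $\dot M$ for the derivatives in $a$, we have $\overline m_r=M(a)/F(a)$ and $m_r=\dot M(a)/\dot F(a)$.

The following identity is a form of the integration by parts used by Brydges et al. (1982) for spin systems. Related formulae for the Bingham distribution were given by Kume and Wood (2007).

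**Lemma 3** *For $r>0$,*
$$\overline m_r=\int_0^ae^{-tS}s\,\frac{F(a-t)}{F(a)}\,dt,\qquad m_r=\int_0^ae^{-tS}s\,\frac{\dot F(a-t)}{\dot F(a)}\,dt.\tag{6}$$
*The function $\dot F$ is positive on $(0,\infty)$. It is non-decreasing if $d\ge2$.*

PROOF. We have $dr/da=\sigma^2/r$, and $b/r$ is the outer normal to the sphere. By the divergence theorem,
$$\dot M(a)=\sigma^2\int_{\|b\|=r}\frac br\,L(b)\,dA(b)=\sigma^2\int_{\|b\|\le r}\nabla L(b)\,db=sF(a)-SM(a).\tag{7}$$
As $M(0)=0$, the solution is $M(a)=\int_0^ae^{-tS}s\,F(a-t)\,dt$. Substitute this into the right-hand side of Eq. (7) and integrate by parts, using $F(0)=0$. We obtain $\dot M(a)=\int_0^ae^{-tS}s\,\dot F(a-t)\,dt$, which proves Eq. (6).

The derivative $\dot F(a)$ is a positive multiple of the integral of $L$ over the sphere. Moreover, $L(b)$ depends only on the component $z$ of $b$ in $\operatorname{range}(S)$. If $\kappa_d$ denotes the volume of the unit ball of $\mathbb R^d$, then for $d\ge1$,
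$$F(a)=\kappa_d\int_{\operatorname{range}(S)}L(z)\,(2\sigma^2a-\|z\|^2)_+^{d/2}\,dz .$$
This is a convex function of $a$ when $d\ge2$. ∎

**Proposition 4** *Let $\Pi$ be an isotropic prior with finite mean, not concentrated at 0, and let $m_\Pi$ be the posterior mean.*

*(a) The vector $m_\Pi$ belongs to $K$ and all its SNR factors are positive.*

*(b) If $\Pi$ is unimodal, or if $d\ge2$, there is a probability law $\nu$ on $[0,\infty)$, depending on the data, such that*
$$m_\Pi=\int\widehat\beta^{\rm GF}_t\,d\nu(t).\tag{8}$$
*Hence $m_\Pi$ is a PLS average, and its principal factors lie in $[0,1]$.*

*(c) If $\Pi$ is not unimodal and $n\ge p$, there are data with $d=0$ for which $\alpha_1(m_\Pi)>1$.*

PROOF. The vector $m_\Pi$ is an average of the $m_r$ with respect to the posterior law of the radius. So (a) follows from Eq. (6) and Lemma 1.

For (b), let $g$ be a non-increasing function on $[0,a)$ with $g(0)=1$ and $g\ge0$. Choose $\nu$ on $[0,a]$ with $\nu((t,a])=g(t)$ almost everywhere. By Fubini's theorem,
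$$\int_0^ae^{-tS}s\,g(t)\,dt=\int\widehat\beta^{\rm GF}_t\,d\nu(t).$$
By Lemma 3, this applies to $\overline m_r$ for every design, and to $m_r$ when $d\ge2$. Mixing over $r$ gives Eq. (8). We conclude with Lemma 2 and Eq. (4).

For (c), take $S=\lambda I$ and put $z=\widehat\beta^{\rm OLS}$, so that $w_1=\lambda z$. Let $h_\lambda$ be the density of the convolution of $\Pi$ with $N(0,\sigma^2\lambda^{-1}I)$. Differentiation under the integral gives
$$m_\Pi=z+\sigma^2\lambda^{-1}\nabla\log h_\lambda(z).$$
Suppose that $\alpha_1(m_\Pi)\le1$ for all $\lambda$ and all $z\ne0$. Then $z'\nabla h_\lambda(z)\le0$. So $h_\lambda$ is the density of $\xi_\lambda Z$, where $Z$ is uniform on the unit ball and $\xi_\lambda\ge0$ is independent of $Z$. As $\lambda\to\infty$, $\xi_\lambda Z$ converges in law to $\Pi$. The $\xi_\lambda$ are therefore tight, and a subsequence converges in law to some $\xi$. Thus $\Pi$ is the law of $\xi Z$, which is unimodal. ∎

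The prior $N(0,\sigma^2\gamma^{-1}I)$ gives the ridge estimator $(S+\gamma I)^{-1}s$, for which Eq. (8) is the familiar identity with $\nu$ exponential (see Jolakoski, 2026). In this special case, Eq. (3) contains the bounds proved for RR by Druilhet and Mom (2008) and the monotonicity in $q$ that they conjectured.

The simplex $\mathcal P$ cannot be made smaller if its vertices are to be computed step by step from the Krylov subspaces. Let $P_u$ be the orthogonal projector onto $K_u$.

**Proposition 5** *Let $b_0=0,b_1,b_2,\dots$ be estimators such that $b_u$ depends only on $s$ and $P_uSP_u$. Suppose that $\operatorname{conv}(b_0,\dots,b_{q^*})$ contains all the ridge estimators, for all data. Then it contains $\mathcal P$.*

PROOF. Fix $1\le u\le q^*$ and replace $X$ by $XP_u$. This leaves $s$, $K_1,\dots,K_u$ and $b_0,\dots,b_u$ unchanged. For the new data, $q^*=u$, and the OLS estimator is the original $\widehat\beta^{\rm PLS}_u$. Being a limit of ridge estimators, it belongs to $\operatorname{conv}(b_0,\dots,b_u)$. ∎

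## 3 Admissible estimators under isotropic designs

From now on, $X$ may be random. It is independent of $\varepsilon$, almost surely non-zero, and its law does not depend on $(\beta,\sigma)$. The design is *isotropic* if $XU'$ has the same law as $X$ for every orthogonal matrix $U$. Examples are a matrix of independent standard normal entries, and any fixed matrix multiplied on the right by a uniformly distributed orthogonal matrix.

An estimator is *equivariant* if $\widehat\beta^*(XU',y)=U\widehat\beta^*(X,y)$ for all such $U$. This holds for RR, PCR and PLSR whenever the tuning parameter is *invariant*, that is, unchanged when $X$ is replaced by $XU'$. Fixed and cross-validated choices are invariant.

We write $\|b\|_A^2=b'Ab$ and consider the risk
$$\mathcal R(\beta,\sigma;\widehat\beta^*)=\mathbb E_{\beta,\sigma}\|\widehat\beta^*-\beta\|_A^2,$$
where the expectation is over $X$ and $y$. We take either $A=I$ (the MSE) or $A=S$ (the prediction error). Admissibility is understood among all estimators, with $(\beta,\sigma)\in\mathbb R^p\times(0,\infty)$.

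### 3.1 A complete class and its range of validity

Besides $\mathcal P$, we use three closed convex subsets of $K$:

- $\mathcal O=\{b\in K:\alpha_q(b)\ge0\text{ for all }q\}$;
- $\mathcal B=\{b\in K:f_i(b)\le1\text{ for all }i\}$;
- $\mathcal C$, the closed convex cone generated by the vectors $e^{-tS}s$, $t\ge0$.

None of the four sets depends on $\sigma$. By Lemma 3 and Proposition 4, for all $r\ge0$ and $\sigma>0$,
$$m_r\in\mathcal C\subset\mathcal O,\qquad\text{and}\qquad m_r\in\mathcal P\cap\mathcal B\ \text{ if }d\ge2.\tag{9}$$
If $\mathcal D$ is one of these sets, let $\widehat\beta^{\mathcal D}$ be the point of $\mathcal D$ nearest to $\widehat\beta^*$ for $\|\cdot\|_A$. It is unique because $A$ is positive definite on $K$. The next result is in the spirit of the positive-part improvement of the James-Stein estimator (Baranchik, 1964).

**Proposition 6** *Let $\mathcal D$ be $\mathcal C$ or $\mathcal O$. If $d\ge2$ almost surely, $\mathcal D$ may also be $\mathcal P$ or $\mathcal B$. For an isotropic design and an equivariant estimator $\widehat\beta^*$, we have, for all $(\beta,\sigma)$,*
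$$\mathcal R(\beta,\sigma;\widehat\beta^*)\ \ge\ \mathcal R(\beta,\sigma;\widehat\beta^{\mathcal D})+\mathbb E_{\beta,\sigma}\|\widehat\beta^*-\widehat\beta^{\mathcal D}\|_A^2.\tag{10}$$
*For an arbitrary design and an arbitrary estimator, Eq. (10) holds after averaging each term over the sphere $\|\beta\|=r$, for every $r$ and $\sigma$.*

PROOF. Draw $\beta$ from $\mu_r$, independently of $(X,\varepsilon)$. Given the data, the expected loss of a vector $b$ is $\|b-m_r\|_A^2$ plus a term free of $b$. By Eq. (9), $m_r\in\mathcal D$. The projection inequality for convex sets gives
$$\|\widehat\beta^*-m_r\|_A^2\ge\|\widehat\beta^{\mathcal D}-m_r\|_A^2+\|\widehat\beta^*-\widehat\beta^{\mathcal D}\|_A^2 .$$
Taking expectations proves the averaged statement.

Now replace $(X,\beta)$ by $(XU',U\beta)$. Then $y$ is unchanged, while $\mathcal D$ becomes $U\mathcal D$ and $A$ becomes $UAU'$. So $\widehat\beta^{\mathcal D}$ is equivariant if $\widehat\beta^*$ is. For an isotropic design, the three terms of Eq. (10) are then constant on spheres, and the averaging can be removed. ∎

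The laws of $(X,y)$ have the same null sets for all $(\beta,\sigma)$. Hence, if $\|\widehat\beta^*-\widehat\beta^{\mathcal D}\|_A>0$ with positive probability, the risk decreases strictly wherever it is finite. We can now state the main result.

**Proposition 7** *Consider an isotropic design and the MSE. The following statements are equivalent:*

*a) $\operatorname{rank}(X)\le p-2$ almost surely;*

*b) every admissible equivariant estimator is almost surely a PLS average;*

*c) every admissible equivariant estimator has, almost surely, all its SNR factors in $[0,1]$.*

*At any rank, the SNR factors of an admissible equivariant estimator are almost surely non-negative.*

PROOF. An admissible estimator has a finite risk at some parameter value, since otherwise the estimator 0 would dominate it. If it is also equivariant, Eq. (10) forces $\widehat\beta^*=\widehat\beta^{\mathcal D}$ almost surely. Taking $\mathcal D=\mathcal O$ gives the last assertion, and taking $\mathcal D=\mathcal P$ gives a) ⇒ b). The implication b) ⇒ c) is Eq. (3). The proof of c) ⇒ a) is in the appendix. ∎

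For a standard normal design, condition a) reads $p\ge n+2$. If the columns are centred, it reads $p>n$. The threshold goes back to Archimedes' theorem on the sphere. The data depend on $\beta$ only through its projection onto $\operatorname{range}(S)$. For $d\ge1$, the projection of $\mu_r$ has a density proportional to $(r^2-\|z\|^2)^{d/2-1}$ on the ball, and this is unimodal exactly when $d\ge2$.

By Eq. (8), the same proof applies under a) with $\mathcal D$ equal to the closed convex hull of the gradient flow. Admissible equivariant estimators then also satisfy $1\ge f_1\ge\dots\ge f_{q^*}\ge0$. They are averages of PCR estimators and of PLS estimators at the same time.

### 3.2 Improving PCR

Write $\widehat\beta^{\rm PCR}_\tau=\sum_{\lambda_i\ge\tau}s_iv_i/\lambda_i$. Its Euclidean projection onto $\mathcal O$ is
$$\widehat\beta^+_\tau=\sum_{q=1}^{q^*}\big(e_q'\widehat\beta^{\rm PCR}_\tau\big)_+\,e_q ,$$
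which amounts to replacing the negative SNR factors by 0.

**Corollary 8** *If $\lambda_{q^*}<\tau\le\lambda_1$, then $\widehat\beta^{\rm PCR}_\tau$ has a negative SNR factor. Moreover, with $\eta=\sum_{\lambda_i\le\tau/2}s_i^2/\|s\|^2$,*
$$\|\widehat\beta^{\rm PCR}_\tau-\widehat\beta^+_\tau\|^2\ \ge\ \frac{\eta^2}{8}\,\frac{(s'\widehat\beta^{\rm PCR}_\tau)^2}{\|s\|^2}.\tag{11}$$
*Suppose that the design is isotropic, of any rank, and that $\tau$ is invariant and satisfies $\lambda_{q^*}<\tau\le\lambda_1$ with positive probability. Then $\widehat\beta^+_\tau$ has a strictly smaller MSE than $\widehat\beta^{\rm PCR}_\tau$ wherever the latter is finite.*

PROOF. Put $b=\widehat\beta^{\rm PCR}_\tau$ and $b^-=\widehat\beta^+_\tau-b$. For $t>0$, put $x=e^{-tS}s$ and $\phi(t)=s'x/\|s\|^2$. The coordinates of $x$ in the basis $(e_q)$ are positive, and $e_1'b>0$. Therefore
$$x'b\ \ge\ (e_1'x)(e_1'b)-x'b^-\ \ge\ \phi(t)\,s'b-\|x\|\,\|b^-\|.$$
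On the other hand, $x'b=\sum_{\lambda_i\ge\tau}e^{-t\lambda_i}s_i^2/\lambda_i\le e^{-t\tau}s'b$, and $\|x\|^2=\|s\|^2\phi(2t)\le\|s\|^2\phi(t)$. Hence
$$\|b^-\|\ \ge\ \frac{s'b}{\|s\|}\;\frac{\phi(t)-e^{-t\tau}}{\sqrt{\phi(t)}}\tag{12}$$
whenever the right-hand side is positive. This is the case for large $t$, because $\lambda_{q^*}<\tau$. So $b^-\ne0$.

If $\eta>0$, choose $t$ such that $e^{-t\tau/2}=\eta/2$. Then $\phi(t)\ge\eta^2/2=2e^{-t\tau}$. The last fraction in Eq. (12) is thus at least $\sqrt{\phi(t)}/2\ge\eta/\sqrt8$, which gives Eq. (11). The final assertion follows from Proposition 6. ∎

By Eq. (10), the gain in MSE is at least the expectation of the right-hand side of Eq. (11). This bound contains no factor depending on $n$ or $p$.

### 3.3 Improving PLSR

PLS estimators are the vertices of $\mathcal P$, but this does not make them admissible. For both choices of $A$, projecting a vector of $K$ onto $\mathcal B$ replaces each $f_i$ by $\min(f_i,1)$. This is the truncation suggested by Frank and Friedman (1993).

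**Corollary 9** *Consider an isotropic design, an invariant number $u$ of components, and either loss. The risk of $\widehat\beta^{\rm PLS}_u$ is strictly reduced, wherever it is finite,*

*(a) by truncating its principal factors at 1, if $d\ge2$ almost surely and $1\le u<q^*$ with positive probability;*

*(b) by projecting it onto $\mathcal C$, at any rank, if $2\le u<q^*$ with positive probability.*

PROOF. By Proposition 6, it suffices to show that $\widehat\beta^{\rm PLS}_u$ lies outside the set concerned.

If $1\le u<q^*$, then
$$0=s'w_{u+1}=\sum_is_i^2\big(1-f_i(\widehat\beta^{\rm PLS}_u)\big).$$
The terms are not all zero, since $w_{u+1}\ne0$. So some factor exceeds 1, which proves (a).

For (b), let $c(t)=e^{-tS}s/\|e^{-tS}s\|$ and $c(\infty)=v_{q^*}$. This curve is continuous on $[0,\infty]$ and satisfies $s'c(t)>0$. By compactness, $\mathcal C$ is the set of finite non-negative combinations of its points. Lemma 1(b) gives $w_{q^*}'c(t)>0$ for $0<t<\infty$. The same holds for $t=\infty$, because $c(\infty)$ has non-negative coordinates in the basis $(e_q)$ and is an eigenvector of $e^{-S}$. So the only points of $\mathcal C$ orthogonal to $w_{q^*}$ are multiples of $c(0)=e_1$. If $2\le u<q^*$, Lemma 1(a) shows that $\widehat\beta^{\rm PLS}_u$ is orthogonal to $w_{q^*}$ but not to $w_2$. It is therefore not in $\mathcal C$. ∎

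### 3.4 Example

Take $S=\operatorname{diag}(3,1,0,0)$ and $s=(1,1,0,0)'$, and omit the last two coordinates. Then $\widehat\beta^{\rm OLS}=(1/3,1)'$, $w_1=(1,1)'$ and $w_2=(-1/2,1/2)'$.

| Estimator | Value | SNR factors | Principal factors |
|---|---|---|---|
| PCR, $\tau=2$ | $(1/3,\ 0)$ | $1/4,\ -1/2$ | $1,\ 0$ |
| PCR, corrected | $(1/6,\ 1/6)$ | $1/4,\ 0$ | $1/2,\ 1/6$ |
| PLSR, $u=1$ | $(1/2,\ 1/2)$ | $3/4,\ 0$ | $3/2,\ 1/2$ |
| PLSR, truncated | $(1/3,\ 1/2)$ | $5/8,\ 1/4$ | $1,\ 1/2$ |
| RR, $\gamma=1$ | $(1/4,\ 1/2)$ | $9/16,\ 3/8$ | $3/4,\ 1/2$ |

By Eq. (5), this ridge estimate is the PLS average with weights $(3/8,1/4,3/8)$.

The estimators $m_r$ need not be averages of ridge estimators. Here the ridge path lies on the concave curve $b_1=b_2/(1+2b_2)$. Its non-zero averages therefore satisfy $(b_2-b_1)/(b_1b_2)\ge2$. As $a\to0$, $\dot F(a)$ is asymptotically proportional to $a$. For $b=m_r$, Eq. (6) then gives $b_1\sim b_2\sim a/2$ and $b_2-b_1\sim a^2/3$, so the ratio tends to $4/3$. Thus Proposition 4 does not reduce to a property of RR.

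The same matrix shows that isotropy is needed in Corollary 8. Keep this design fixed, and let $\beta=(\theta,0,0,0)'$. The MSE of PCR is $\sigma^2/3$, and the corrected estimator is the projection of PCR onto $s$. Let $\zeta\sim N(0,\sigma^2)$ be the second coordinate of $s$. The correction has norm at most $|\zeta|/3$ and tends to $(0,\zeta/3)'$ as $\theta\to\infty$. The corrected MSE thus tends to $4\sigma^2/9$, which is larger.

## 4 Discussion

An estimator that is not proportional to the OLS estimator cannot shrink in all directions. For isotropic designs of rank at most $p-2$, however, admissible equivariant estimators must shrink in both the SNR directions and the principal directions. PCR fails the first requirement and PLSR fails the second. Each failure can be corrected without knowing $\sigma$, $\|\beta\|$ or the law of the design. Since Eq. (10) holds for every $\sigma$, it also holds for errors that are scale mixtures of $N(0,I_n)$, such as multivariate $t$ errors.

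For a design that is not isotropic, our improvements hold only on average over the direction of $\beta$. This is the framework in which Frank and Friedman (1993) compared RR, PCR and PLSR. There is no conflict with Kim et al. (2026), who show that tuned PCR is admissible among monotone spectral filters when risks are compared up to constant factors. Finally, Proposition 7 gives only a necessary condition for admissibility, and we have not decided whether truncation improves PLSR when $d\le1$.

## 5 Appendix

We prove c) ⇒ a) in Proposition 7. Suppose that $d\le1$ with positive probability. Throughout, $m_r$ is computed with $\sigma=1$.

*Step 1:* fix data with $d\le1$. We show that $\alpha_1(m_r)>1$ for some $r$. Write $b_0=\widehat\beta^{\rm OLS}$ and $D(a)=b_0'\dot M(a)$. By Eq. (6),
$$D(a)=\int_0^a\sum_i\frac{s_i^2}{\lambda_i}\,e^{-t\lambda_i}\,\dot F(a-t)\,dt>0 .$$
Since $Sb_0=s$, Eq. (7) gives $D(a)=F(a)\,s'b_0-s'M(a)$. As $w_1=s$, it follows that
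$$\dot D(a)=\dot F(a)\;s'b_0\;\big(1-\alpha_1(m_r)\big).$$
Suppose that $\alpha_1(m_r)\le1$ for all $r$. Then $D$ is non-decreasing, and
$$b_0'M(a)=\int_0^aD(x)\,dx\ \ge\ (a-1)D(1)\qquad\text{for }a\ge1 .$$
On the other hand, integrating first over the kernel of $S$, with $\kappa_0=1$, gives
$$b_0'M(a)\ \le\ \kappa_d\,(2a)^{d/2}\int_{\operatorname{range}(S)}|b_0'z|\,L(z)\,dz .$$
The last integral is finite, because $S$ is positive definite on its range. As $d\le1$, the two bounds are incompatible for large $a$.

*Step 2:* the map $r\mapsto m_r$ is continuous, so the radius in Step 1 can be taken rational. The event $\{d\le1\}$ is therefore covered, up to a null set, by the countably many events $\{\alpha_1(m_r)>1\}$ with $r$ rational. One of these has positive probability. Fix the corresponding $r$.

*Step 3:* the estimator $m_r$ is equivariant, since $\mu_r$ is isotropic. It is the almost surely unique Bayes estimator for the prior under which $\sigma=1$ and $\beta\sim\mu_r$, and its Bayes risk is at most $r^2$. An estimator dominating it would also be Bayes, and so would equal it almost surely under every $(\beta,\sigma)$. Thus $m_r$ is admissible. By Step 2, its first SNR factor exceeds 1 with positive probability, so c) fails. ∎
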